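# The Number and Size of Subset and Superset Queries Needed to Learn DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Castro and Guijarro showed that $m$-term DNF formulas over $n$ variables can be learned with $O(mn)$ subset and superset queries, each a DNF formula with at most $2m+n$ terms. We ask whether either bound needs its linear dependence on $n$, and show that it can be removed from each of them, but not from both at once. First, $O(mn)$ queries suffice even if every query has at most $m$ terms. Second, a randomized learner needs only $O(m^2\log^2 n)$ expected queries with at most $\max(m,n)$ terms each, which for small $m$ is exponentially below the Vapnik-Chervonenkis dimension. For $m\le 2^{n/2}$ we prove that $\Omega(m\min(m,n))$ queries are necessary, even with randomization and arbitrary hypotheses. In this range, the first learner is therefore optimal when $m\ge n$, and the second is optimal up to a factor $O(\log^2 n)$ when $m\le n$. Finally, in the same range, the number of queries times the number of terms allowed in a query is always $\Omega(mn/\log n)$.

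## 1 Introduction

Subset and superset queries belong to the original repertoire of exact learning, due to Angluin [3]. The learner proposes a function and asks whether it implies the target, or is implied by it. The teacher either agrees or supplies a counterexample.

Two resources are of interest when computation time is disregarded: the number of queries and their size. For DNF formulas with $m$ terms, a learner is *proper* if its queries are DNF formulas, and *strongly proper* if they also have at most $m$ terms. The distinction can be decisive. Hellerstein and Raghavan [10] proved that polynomially many membership and strongly proper equivalence queries do not suffice, even for some polylogarithmic values of $m$.

We first recall what is known for subset and superset queries. Bshouty et al. [9] learned DNF formulas with improper queries. Balcázar, Castro and Guijarro [5, Theorem 11] obtained the first proper learner, as an application of their abstract identification dimension. It asks $O(mn)$ queries with at most $2m+n$ terms. The dimension was generalized in [6], and Köbler and Lindner [11] showed that a proper learner can run in polynomial time with a $\Sigma_3^p$ oracle. We know of no later work that removes the linear dependence on $n$ from either bound of [5], or shows that it is needed.

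There are good reasons to expect that it is needed in both. The learner of [5] tests the target on a subcube, and its superset query spends up to $n$ terms covering everything outside that subcube. As for the number of queries, the Vapnik-Chervonenkis dimension of the class is $\Theta(mn)$ for $m\le 2^{n/2}$. Up to a constant, this dimension is a lower bound for learning with membership and arbitrary equivalence queries [13].

Here we show that both obstacles can be avoided. In Section 3 we simulate an arbitrary equivalence query by a constant expected number of strongly proper queries, and obtain a deterministic strongly proper learner that asks $O(mn)$ queries. In Section 4 we force the teacher to reveal many bits with each counterexample, and obtain a randomized proper learner that asks $O(m^2\log^2 n)$ queries. In Section 5 we prove nearly matching lower bounds on the number of queries, and show that the two improvements cannot be combined.

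Several ingredients come from earlier work. The choice of a minimal subcube in Section 3 is the projection trick of [5], and the minimal sets used there are in the spirit of Bshouty's monotone theory [8]. Halving and Winnow are taken from Littlestone [12]. Approximating a term of the target up to $O(m)$ literals goes back to Blum and Rudich [7], and Alman et al. [2] run Winnow over features built from such approximations. Their procedures use a number of membership queries that is at least linear in $n$ and superpolynomial in $m$. The main new steps here are the counting argument of Lemma 1 and the procedure of Lemma 5, which approximates a term with $O(m\log^2 n)$ queries.

## 2 Notation and the learning setting

Throughout, $n\ge2$ and $m\ge1$, and $\log$ is to base 2. The set of Boolean functions on the variables $v_1,\dots,v_n$ is $B_n$. We identify a function with the set of points where it is 1. A *term* is a satisfiable conjunction of literals, that is, a subcube. We write $\mathrm{size}(f)$ for the least number of terms whose union is $f$, and $D_m=\{f\in B_n\mid \mathrm{size}(f)\le m\}$. Note that $\log|D_m|\le m\log(3^n+1)=O(mn)$.

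### 2.1 Queries and answers

The target is a function $g\in D_m$. A point is *positive* if it lies in $g$, and *negative* otherwise. A subset query on $h$ is answered by YES if $h\subseteq g$, and otherwise by a point of $h\setminus g$. A superset query on $h$ is answered by YES if $g\subseteq h$, and otherwise by a point of $g\setminus h$.

As in [5], we regard each answer as a partial function that agrees with the target. For example, YES to a subset query on $h$ labels all of $h$ with 1. An answer that is not consistent with a function $f$ thus provides a point where $f$ and $g$ differ, which we call a *counterexample to $f$*.

The protocol $P_M$ allows subset and superset queries on functions in $D_M$, and $P_\infty$ allows them on all of $B_n$. A membership query is a subset query on a single point, so it is available in all these protocols. An *arbitrary equivalence query* on $f\in B_n$ is answered by YES if $f=g$, and otherwise by a counterexample to $f$.

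### 2.2 Exact learning

For a class $C$ and a protocol $P$, the learning complexity $\mathrm{LC}(C,P)$ is the least worst-case number of queries with which a deterministic learner identifies every target in $C$. We define $\mathrm{RLC}(C,P)$ in the same way for randomized learners that never err, counting the expected number of queries. The target is fixed in advance, and the teacher may know everything except the future random choices. Clearly $\mathrm{RLC}\le\mathrm{LC}$. The *version space* is the set of members of $C$ consistent with the answers received so far.

## 3 Learning with queries of $m$ terms

Let $f\in B_n$ and let $\alpha$ be a subcube. An *envelope* of $f$ at $\alpha$ is a function $h$ such that

$$f\subseteq h\qquad\text{and}\qquad h\cap\alpha=f\cap\alpha .$$

Let $\mathrm{env}(f,\alpha)$ be the least size of an envelope. When $\alpha$ is the whole cube, this is $\mathrm{size}(f)$.

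Given an envelope $h\in D_m$, we can *check* $\alpha$ with two queries of $P_m$: a subset query on $h\cap\alpha$ and a superset query on $h$. If both answers are consistent with $f$, then both are YES, and so $g\cap\alpha=f\cap\alpha$.

The next lemma deals with subcubes that have no small envelope. It says that the lack of an envelope tells us where to find counterexamples.

**Lemma 1** *Suppose $\mathrm{env}(f,\alpha)>m$. There are a set $A\subseteq f$ of at most $2m+2$ points, and a list $Z$ of at most $3m+3$ points outside $f$, with the following property. Every $g\in D_m$ such that $g\cap\alpha=f\cap\alpha$ and $A\subseteq g$ contains more than $|Z|/3$ entries of $Z$.*

Entries are counted with repetitions. If $Z$ is empty, the conclusion is that there is no such $g$.

**Proof** By complementing variables, assume that $\alpha$ fixes the variables with indices in $V$ to 0. Write a point as $(B,w)$, where $B\subseteq V$ is its set of ones in $V$ and $w$ assigns the other variables. Let $\varphi(w)=f(\emptyset,w)$ and $s=\mathrm{size}(\varphi)$.

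Consider the sets $B$ for which some $w$ satisfies $f(B,w)=1$ and $\varphi(w)=0$. Call the inclusion-minimal ones *blocks*. Blocks are nonempty and pairwise incomparable. For each block $B$, fix a witness $p_B=(B,w_B)$. By minimality,

$$p_B^{\,i}:=(B\setminus\{i\},w_B)\notin f\qquad\text{for every } i\in B.$$

If $K\subseteq V$ meets every block, then $\varphi\vee\bigvee_{i\in K}v_i$ is an envelope of $f$ at $\alpha$. Hence every such $K$ has at least $k=\max(0,\,m+1-s)$ elements.

We build one such set greedily. While some index $i$ lies in two remaining blocks $B\ne B'$, select $i$, $B$ and $B'$, and discard all blocks containing $i$. Call this a *double step*. When no double step is possible, the remaining blocks are pairwise disjoint. Select them one at a time, each with one of its indices, and call these *single steps*. The selected indices meet every block, so there are at least $k$ steps. Keep only the first $k$, and let $r$ be the number of double steps among them.

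Let $A$ consist of the witnesses of the blocks selected in these steps. For each of the $r$ double steps, choose $j\in B\setminus B'$ and put the three points

$$p_B^{\,i},\qquad p_{B'}^{\,i},\qquad p_B^{\,j}$$

in $Z$. Then $|A|\le 2k\le 2m+2$ and $|Z|=3r\le 3m+3$.

Now let $g$ be as in the statement, and suppose that it contains $e$ entries of $Z$. Fix a DNF formula for $g$ with at most $m$ terms. The *support* of a term is the set of $i\in V$ such that $v_i$ occurs unnegated in it. Each selected witness $p_B$ lies in some term, whose support is then contained in $B$. We count three kinds of terms.

1. At least $s$ terms have empty support. Indeed, the other terms vanish on $\alpha$, and the restriction of $g$ to $\alpha$ is $\varphi$.

2. For a single step with block $B$, take a term containing $p_B$. Its support is nonempty, since otherwise it would contain $(\emptyset,w_B)$, where $g$ takes the value $\varphi(w_B)=0$. The blocks of single steps are disjoint, so we obtain $k-r$ distinct terms. Their supports avoid the indices of all double steps.

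3. For a double step, take terms $T\ni p_B$ and $T'\ni p_{B'}$. If $p_B^{\,i}\notin g$, then $i$ is in the support of $T$. If $p_{B'}^{\,i}\notin g$, then $i$ is in the support of $T'$. If $p_B^{\,j}\notin g$, then $j$ is in the support of $T$, and so $T\neq T'$. Thus, if $g$ contains $e'$ of these three entries, the set $\{T,T'\}$ has at least $2-e'$ members with $i$ in their support. Their supports avoid the indices of earlier double steps, so different double steps give different terms. In total we obtain at least $2r-e$ terms.

No term is counted under two kinds. Therefore

$$m\ \ge\ s+(k-r)+(2r-e)\ \ge\ m+1+r-e,$$

and $e\ge r+1>|Z|/3$. □

Lemma 1 assumes that $g$ and $f$ agree on $\alpha$, which is a subcube that we cannot check directly. Choosing $\alpha$ minimal removes this difficulty.

**Lemma 2** *For every $f\in B_n$ there are at most 8 queries of $P_m$, and a list $Z$ of points outside $f$, with the following property. Suppose that the answers to these queries are consistent with $f$, and let $g\in D_m$ be any function consistent with them. If $f\in D_m$, then $g=f$. If $f\notin D_m$, then $g$ contains more than $|Z|/3$ entries of $Z$.*

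**Proof** If $f\in D_m$, check the whole cube.

Otherwise $\mathrm{env}(f,\alpha)>m$ holds for the whole cube, and we take an inclusion-minimal subcube $\alpha$ for which it holds. If $\alpha$ is a point, ask a membership query on it. If not, split $\alpha$ on a free variable. By minimality both halves can be checked, with four queries in all. In either case, answers consistent with $f$ imply $g\cap\alpha=f\cap\alpha$.

Take $A$ and $Z$ from Lemma 1. As $|A|\le 4m$, four subset queries of at most $m$ points each cover $A$. Answers consistent with $f$ imply $A\subseteq g$, so Lemma 1 applies. □

We can now prove the main result of this section.

**Theorem 3** *For targets in $D_m$, an arbitrary equivalence query can be simulated with an expected number of at most 11 queries of $P_m$. Moreover, for every nonempty $C\subseteq D_m$,*

$$\mathrm{LC}(C,P_m)\le 9\,\lceil\log_{3/2}|C|\rceil .$$

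*In particular, $\mathrm{LC}(D_m,P_m)=O(mn)$.*

**Proof** To simulate an equivalence query on $f$, ask the queries of Lemma 2. An answer inconsistent with $f$ gives a counterexample. If there is no such answer and $f\in D_m$, reply YES. Otherwise ask membership queries on uniformly random entries of $Z$ until one is positive. This gives a counterexample after fewer than 3 further queries on average.

For the deterministic learner, let $\mathcal V$ be the version space, and let $f$ consist of the points that lie in more than half of its members. Any counterexample to $f$ eliminates at least half of $\mathcal V$. Ask the queries of Lemma 2, and suppose that they yield no counterexample. If $f\in D_m$, the target is $f$.

If $f\notin D_m$, every surviving function contains more than a third of the entries of $Z$. By averaging, some entry lies in more than a third of the survivors. Ask a membership query on it. If it is positive, it is a counterexample to $f$. If it is negative, more than a third of the survivors are eliminated.

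So at most 9 queries either identify the target or multiply $|\mathcal V|$ by at most $2/3$. □

## 4 Learning with few queries

For small $m$, a term has about $n$ bits of description, and so does a counterexample. The purpose of this section is to extract all but $O(m\log n)$ bits of a term with few queries. The remaining bits are then learned with simulated equivalence queries.

We fix a DNF formula with at most $m$ terms for the target, and call its terms the *true terms*.

### 4.1 Approximating a term

Let $p$ be a known positive point. In this subsection we complement variables so that $p$ is the all-zero point, which does not affect the size of any query. We identify each point with its set of ones, so $p=\emptyset$. The term consisting of all subsets of a point $y$ is denoted by ${\downarrow}y$. Given $K\subseteq\{1,\dots,n\}$, a point is *admissible* if it is positive and disjoint from $K$.

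**Lemma 4** *Given $K$ and an admissible point $x$, an inclusion-maximal admissible point containing $x$ can be found with an expected number of $O(\log^2 n)$ queries of $P_n$.*

**Proof** Start with $r=2^{\lceil\log n\rceil}$ and repeat the following trial. Assign each index outside $K\cup x$, independently and uniformly, to one of $r$ parts $U_1,\dots,U_r$. If some part is empty, the trial fails. Otherwise ask a superset query on

$$\bigvee_{i\in K}v_i\ \vee\ \bigvee_{i\in x}\bar v_i\ \vee\ \bigvee_{j=1}^{r}\ \bigwedge_{i\in U_j}\bar v_i .$$

This formula has at most $n$ terms. Its counterexamples are exactly the admissible points that contain $x$ and meet every part. If one is returned, the trial succeeds and that point replaces $x$. If the answer is YES, the trial fails. After a failure we stop if $r=1$, and halve $r$ otherwise.

A failure with $r=1$ shows that $x$ is maximal. Every success enlarges $x$, so there are always at most $n+\lceil\log n\rceil+1\le 3n$ trials.

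Let $d$ be the maximum of $|y\setminus x|$ over the admissible points $y\supseteq x$. A success decreases $d$ by at least $r$. A trial succeeds whenever a fixed point attaining this maximum meets every part. Hence, if $d\ge 3r\ln n$, the trial fails with probability at most $re^{-d/r}\le n^{-2}$. The probability that such a failure ever occurs is at most $3/n$.

If none occurs, then $d<6r\ln n$ whenever a value of $r$ is first used; for the initial value this holds because $d\le n\le r$. Each value of $r$ then has fewer than $6\ln n$ successes. So the expected number of trials is at most $(\lceil\log n\rceil+1)(6\ln n+1)+9$. □

We also need Tarsi's lemma, published by Aharoni and Linial [1], in its dual form: *if a DNF formula with $k$ terms is a tautology, and ceases to be one when any term is removed, then it mentions at most $k-1$ variables.*

**Lemma 5** *Let $2m\le n$. Given a positive point $p$, an expected number of $O(m\log^2 n)$ queries of $P_n$ suffices to produce a family of at most $(n+1)^{3m}$ terms, one of which is a true term containing $p$.*

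**Proof** We maintain a set $K$ and a list $L$ of points disjoint from $K$. Both are initially empty.

1. Ask a superset query on $\bigvee_{i\in K}v_i\vee\bigvee_{y\in L}{\downarrow}y$. A counterexample is an admissible point contained in no entry of $L$. If one is returned, extend it to a maximal admissible point by Lemma 4, append the result to $L$, and repeat this step.

2. Let $y$ be an entry of $L$ of largest cardinality. There is one, because $\emptyset$ is admissible. Ask a membership query on $y$. If $y$ is negative, delete it from $L$ and go to step 1.

3. Ask a subset query on ${\downarrow}y$. If the answer is YES, stop. Otherwise we have a negative point $u\subset y$. By binary search along a maximal chain from $u$ to $y$, find a positive point $w\subseteq y$ and an index $i\in w$ such that $w\setminus\{i\}$ is negative. Add $i$ to $K$, remove $i$ from every entry of $L$, and go to step 1.

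We first count the queries. Call a true term *alive* if it has no unnegated variable with index in $K$, and *dead* otherwise. Let $\mathrm{top}(T)$ be the set of indices of the variables that are not negated in $T$. A dead term has no admissible points. If $T$ is alive, then $\mathrm{top}(T)\setminus K$ is an admissible point of $T$ and contains all the others.

In step 3, the point $w$ lies in some alive term. That term has the literal $v_i$, since $w\setminus\{i\}$ is negative, and so it dies. The true terms containing $p$ never die. Hence $|K|\le m-1$ throughout.

When a point $y$ is appended to $L$, charge it to a true term $T\ni y$. By maximality $y=\mathrm{top}(T)\setminus K$, and the updates in step 3 preserve this equality. While this entry remains in $L$, it contains every admissible point of $T$, so no further point of $T$ is appended. If it is deleted, then $\mathrm{top}(T)\setminus K$ is negative, so $T$ is dead. Thus each true term is charged at most once.

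It follows that there are at most $m$ uses of Lemma 4, at most $m$ deletions, and at most $m-1$ binary searches. The expected number of queries is $O(m\log^2 n)$. The queries of step 1 have $|K|+|L|<2m\le n$ terms.

When the procedure stops, ${\downarrow}y\subseteq g$, and no admissible point has more elements than $y$. Choose a minimal family of true terms that covers ${\downarrow}y$, and set the variables outside $y$ to 0 in them. By Tarsi's lemma, these terms together mention at most $m-1$ variables with indices in $y$. One of them contains $p=\emptyset$. That true term has the form ${\downarrow}t$, and $|y\setminus t|\le m-1$.

The point $t\setminus K$ is admissible, so $|t|\le|y|+m-1$. Therefore

$$|t\setminus y|=|t|-|y|+|y\setminus t|\le 2m-2 ,$$

and $t$ differs from $y$ in fewer than $3m$ positions. We output all terms ${\downarrow}t'$ such that $t'$ differs from $y$ in at most $3m$ positions. □

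### 4.2 The learning algorithm

Applying Lemma 5 to every positive counterexample would be wasteful, because the teacher can keep choosing points in terms that we have already approximated. We apply it to a random sample of them instead.

**Theorem 6** *If $M\ge\max(m,n)$, then $\mathrm{RLC}(D_m,P_M)=O(m^2\log^2 n)$.*

**Proof** If $2m>n$, this follows from Theorem 3. Assume $2m\le n$, and let $\ell=\lceil 3m\log(n+1)\rceil$.

The learner runs Winnow [12] on a pool of weighted terms, initially empty. Its hypothesis accepts a point if the terms of the pool containing that point have total weight at least 1. It simulates an equivalence query on this hypothesis by Theorem 3, and stops if the answer is YES. Otherwise it updates the pool as follows and repeats.

- On a negative counterexample, it removes all terms containing that point.
- On a positive counterexample $p$, it doubles the weights of the terms containing $p$. Then, with probability $1/\ell$, it applies Lemma 5 to $p$. Each term produced that is not already in the pool is inserted with weight $2^{-\ell}$.

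Let $a$ and $b$ be the numbers of positive and negative counterexamples, and let $c\le a$ be the number of uses of Lemma 5. The doubling after a positive counterexample adds less than 1 to the total weight. A use of Lemma 5 adds at most 1, and a negative counterexample removes at least 1. Hence $b\le a+c\le 2a$.

A true term is never removed from the pool. Its weight is doubled only while it is below 1, and so at most $\ell$ times. Thus at most $m\ell$ positive counterexamples lie in a true term that is already in the pool.

Any other positive counterexample brings a new true term into the pool if Lemma 5 is applied to it. This has probability $1/\ell$ conditional on the past, and it can happen at most $m$ times. The expected number of these counterexamples is therefore at most $m\ell$.

We conclude that $\mathbb E[a]\le 2m\ell$ and $\mathbb E[c]=\mathbb E[a]/\ell\le 2m$. The bounds of Theorem 3 and Lemma 5 hold conditional on any history. So the expected number of queries is at most

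$$11(6m\ell+1)+2m\cdot O(m\log^2 n)=O(m^2\log^2 n).\qquad\square$$

## 5 Lower bounds

Our first two lower bounds use the following functions. Take $\lceil\log t\rceil$ variables that encode an integer $a$, and further variables $u_1,\dots,u_k$. For a Boolean matrix $R$ with rows $0,\dots,t-1$ and columns $1,\dots,k$, let

$$g_R=\bigvee_{c=0}^{t-1}\Big([a=c]\wedge\bigwedge_{j:\,R_{cj}=0}\bar u_j\Big).$$

This formula has $t$ terms. Its value is $R_{cj}$ when $a=c$ and $u$ is the $j$th unit vector.

### 5.1 Arbitrary queries

A positive point of $g_R$ with many ones reveals many entries of $R$. We prevent this by covering all such points with $O(k)$ additional terms.

**Theorem 7** *If $m\le2^{n/2}$, then $\mathrm{RLC}(D_m,P_\infty)=\Omega(m\min(m,n))$.*

**Proof** We may assume $m\ge10$, and hence $n\ge7$. Let $t=\lfloor m/2\rfloor$ and $k=\min(\lfloor m/10\rfloor,\lfloor n/4\rfloor)$. Add variables $s_1,\dots,s_{k-1}$, and put $s_0=0$ and $s_k=1$. This uses $\lceil\log t\rceil+2k-1\le n$ variables, and any others are ignored.

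Let $F$ accept a point if one of the integer equations $s_j=s_{j-1}+u_j$, for $1\le j\le k$, fails. The failure of one equation is expressed by at most 5 terms, so $F\vee g_R$ has at most $5k+t\le m$ terms. The function $F$ rejects exactly when $u$ is a unit vector and $s$ is its sequence of partial sums.

Let *cell* $(c,j)$ be the nonempty set of points rejected by $F$ in which $a=c$ and $u$ is the $j$th unit vector. On this cell $F\vee g_R$ has the constant value $R_{cj}$. Outside the $tk$ cells it does not depend on $R$.

Choose $R$ uniformly, and let the target be $F\vee g_R$. The teacher answers a subset query on $h$ as follows, using fixed orderings of points and cells. If there is a counterexample outside the cells, it returns the first one. Otherwise it inspects the entries $R_{cj}$ of the cells that meet $h$, in order, until it finds a 0. It then returns the first point of $h$ in that cell, or YES if it found no 0. Superset queries are treated symmetrically, by looking for a 1 among the cells not contained in $h$.

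An entry inspected for the first time is uniform given the past, and it ends the search with probability $1/2$. So each query inspects at most 2 new entries in conditional expectation. The learner cannot stop while some entry is uninspected, because flipping that entry would change the target and none of the answers. Its expected number of queries is therefore at least $tk/2$. □

Theorems 3, 6 and 7 together give the following.

**Corollary 8** *Let $m\le 2^{n/2}$. For every $M\ge\max(m,n)$, including the value $2m+n$ used in [5],*

$$\Omega\big(m\min(m,n)\big)\ \le\ \mathrm{RLC}(D_m,P_M)\ \le\ O\big(m\min(m\log^2n,\,n)\big).$$

*If moreover $m\ge n$, then $\mathrm{LC}(D_m,P_M)$ and $\mathrm{RLC}(D_m,P_M)$ are both $\Theta(mn)$ for every $M\ge m$.*

### 5.2 Queries with few terms

We next show that the number of queries and their size cannot both be polynomial in $m$ and $\log n$.

**Theorem 9** *If $m\le 2^{n/2}$ and $M\ge m$, then $\mathrm{RLC}(D_m,P_M)=\Omega\big(mn/(M\log n)\big)$.*

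**Proof** Use the $2^{mk}$ targets $g_R$ with $t=m$ and $k=n-\lceil\log m\rceil\ge\lfloor n/2\rfloor$. Fix a query $h$ with at most $M$ terms. We show that a small set of answers serves all these targets.

Suppose that $(c,u)\in g_R\setminus h$. From each term of $h$, choose one literal falsified by this point. Set to 0 all variables $u_j$ that occur in no chosen literal. The new point is still in $g_R\setminus h$, and has at most $M$ ones in $u$. There are at most $m(n+1)^M$ such points.

Suppose instead that $(c,u)\in T\setminus g_R$ for a term $T$ of $h$. If $c<m$, choose $j$ with $u_j=1$ and $R_{cj}=0$. Set all of $u_1,\dots,u_k$ to 0, except for the variables unnegated in $T$ and the chosen $u_j$, if any. The new point is still in $T\setminus g_R$. It is determined by $T$, $c$ and $j$, so there are at most $2mM(n+1)$ such points.

Hence there is a teacher that uses at most $\beta=1+2mM(n+1)^M$ different answers to each query, and $\log\beta=O(M\log n)$. Once its random choices are fixed, the learner is a tree with branching at most $\beta$ in which the $2^{mk}$ targets reach distinct leaves. The average depth of these leaves is at least $mk/\log\beta$. Averaging over the random choices completes the proof. □

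### 5.3 Queries without counterexamples

Both of our learners depend on counterexamples. Suppose that the queries are *restricted* in the sense of [3], so that the teacher says only YES or NO. The last proof, with $\beta=2$, shows that $\Omega(mn)$ queries are then needed whatever their size, so Theorem 6 fails. An argument in the style of approximate fingerprints [4] shows that Theorem 3 fails as well.

**Theorem 10** *Let $n=m^2$. Learning $D_m$ with restricted subset and superset queries from $D_m$ requires an expected number of $2^{\Omega(\sqrt n)}$ queries.*

**Proof** Let $g$ be the union of $m$ independent random terms. In each term, each variable independently occurs unnegated with probability $1/(2m)$, occurs negated with probability $1/(2m)$, and is absent otherwise.

A fixed point lies in $g$ with probability at most $\delta=me^{-m/2}$. Thus a subset query on a nonempty function is answered YES with probability at most $\delta$. As $g$ is nonempty, it also equals any fixed function with probability at most $\delta$.

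Now let $h\in D_m$ reject some point. From each term of $h$, choose a literal falsified by that point. If $g\subseteq h$, then every term of $g$ has one of these literals, since otherwise it could be satisfied while falsifying them all. Each term has one with probability at most $1/2$. So a superset query on $h$ is answered YES with probability at most $2^{-m}\le\delta$.

The two remaining queries, subset on the constant 0 and superset on the constant 1, carry no information and can be omitted. Fix the learner's random choices and follow the path on which every answer is NO. By the union bound, the learner identifies $g$ within $q$ queries with probability at most $(q+1)\delta$. Its expected number of queries is therefore $\Omega(1/\delta)$. □

Two questions remain open. We do not know whether a deterministic proper learner can match Theorem 6. For $m\le M<n$, Theorems 7 and 9 give the lower bound $\Omega(m^2+mn/(M\log n))$, and we do not know whether it can be attained up to logarithmic factors.

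## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43:196–204, 1986.

[2] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[4] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[5] J. L. Balcázar, J. Castro, and D. Guijarro. A new abstract combinatorial dimension for exact learning via queries. In *13th Annual Conference on Computational Learning Theory*, 2000.

[6] J. L. Balcázar, J. Castro, D. Guijarro, J. Köbler, and W. Lindner. A general dimension for query learning. *Journal of Computer and System Sciences*, 73:924–940, 2007.

[7] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51:367–373, 1995.

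[8] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123:146–153, 1995.

[9] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[10] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, 70:435–470, 2005.

[11] J. Köbler and W. Lindner. The complexity of learning concept classes with polynomial general dimension. *Theoretical Computer Science*, 350:49–62, 2006.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[13] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.
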